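\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{The Empirical Content of Bayesian Learning\\ from I.I.D.\ Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An analyst observes the distribution of belief paths in a population of ex ante identical agents who receive i.i.d.\ signals. He does not observe the signals. This paper asks when such a distribution, with a finite horizon and finite support, can come from Bayesian learning in a conditionally i.i.d.\ model, which may be misspecified and may have unobserved parameters. It can if and only if each belief is uniformly absolutely continuous with respect to its predecessor and the distribution can be generated by a rule that ignores the order of the signals. With one revision of beliefs, the second condition is vacuous. With two, it is an explicit family of inequalities, which rejects the Rabin--Schrag model of confirmatory bias. With four or more, consistency with Bayesian learning is undecidable, even with two states and a fixed finite grid of beliefs, and no finite system of polynomial inequalities characterizes it.
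\end{abstract}

\section{Introduction}

Economists explain mistaken beliefs in two ways. People may fail to use Bayes' rule, or they may apply it to the wrong model. \citet{molavi} shows that data on a single revision of beliefs can hardly separate these explanations. If the prior has full support on a finite state space, every distribution of posteriors can be attributed to Bayesians with some subjective model of their signals.

The standard theory of misspecified learning, going back to \citet{berk}, asserts more than that each revision is Bayesian under some model. Agents see repeated draws from one distribution, and they interpret all of the draws through one model, in which signals are i.i.d.\ given an unknown parameter. This paper asks whether that theory can be tested from beliefs alone, and what a complete test would look like.

I keep Molavi's population of ex ante identical agents with independent signals, and follow it through $T$ revisions. The analyst sees a \emph{panel}: the prior and the distribution of belief paths, which is taken to have finite support. He knows neither the signals, nor the signal space, nor the true distribution, nor the agents' model. The model may have parameters about which he does not elicit beliefs.

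There are three results. Theorem~\ref{thm:char} shows that a panel is consistent with Bayesian learning exactly when it satisfies an absolute continuity condition and can be generated from i.i.d.\ signals by a rule that ignores their order. That Bayesian learners ignore the order of signals is familiar. The theorem says that nothing else is implied.

Order independence might seem untestable when signals are unobserved, and with one revision it is. Theorem~\ref{thm:two} gives its exact content with two revisions, as a linear program and as a family of inequalities. The inequalities reject the confirmatory bias of \citet{rabin}, however small the bias. Thus the observational equivalence of non-Bayesian updating and misspecified learning ends at the second revision.

The main result, Theorem~\ref{thm:main}, is that no such test exists with four or more revisions. There is a fixed, though large, finite grid of beliefs about a binary state on which no algorithm can decide whether given rational frequencies are consistent with Bayesian learning. The consistent frequencies on this grid cannot be described by finitely many polynomial inequalities, even with auxiliary unknowns such as the utility numbers of \citet{afriat}. Both statements also hold for approximate consistency. Nor are they due to exotic models: up to closure, the same panels arise from correctly specified models with finitely many signals and parameters. With three revisions I prove only that the problem is NP-hard when the grid is part of the input. Whether it is decidable is left open.

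The negative results on testing Bayesianism include \citet{dz}, \citet{sy}, and \citet{bh}, in addition to \citet{molavi}. Theorem~\ref{thm:char} borrows Molavi's device of a signal that never occurs. The tests of \citet{ar} use only beliefs, but rest on the martingale property, which misspecification destroys. Closest in subject are \citet{fl}, who characterize the forecasts of \emph{observed} outcomes that are consistent with a conditionally i.i.d.\ model, for two periods or for binary outcomes. Experimental tests of order independence, such as \citet{sarnoff}, likewise use observed signals. Here the signals are latent, and the restrictions come from the cross section.

Theorem~\ref{thm:main} contrasts with \citet{rgw}, who show that networks of independent latent sources, each with its own unrestricted distribution, generate semialgebraic sets of observable distributions. It is closer to undecidability results for densities in graphs and hypergraphs \citep{hn,ll} and to the forcing of infinite structures by finitely many densities \citep{ckm}. Those arguments constrain whole configurations of overlapping edges. A panel reports beliefs only along one nested sequence of samples, and never reveals what an agent would have believed had she seen only her second signal. The central step of the proof recovers such counterfactual information from the panel. The proof also uses the random relabeling of colors from the zero-knowledge protocol of \citet{gmw}.

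\section{Setup}

This section describes the data and the hypothesis to be tested. Throughout, $\NN=\{1,2,\dots\}$ and $[t]=\{1,\dots,t\}$.

\subsection{The Environment}

A fixed state $x$ belongs to a complete separable metric space $X$. A large population of agents shares a prior $\mu_0\in\Delta(X)$ and an updating rule. At each date $t=1,\dots,T$, each agent privately observes a signal $s_t$ and reports a belief $\mu_t\in\Delta(X)$. Signals are i.i.d.\ across agents and dates, with true distribution $\PP$ on a standard Borel space $S$.

The analyst observes $\mu_0$ and the population distribution $F$ of $(\mu_1,\dots,\mu_T)$. I assume that $F$ is supported on a \emph{grid} $M=M_1\times\dots\times M_T$, where each $M_t\subseteq\Delta(X)$ is finite, and call $(\mu_0,F)$ a \emph{panel}.

\subsection{Bayesian Learning}

A Bayesian learner has a prior $\Pi\in\Delta(X\times\Delta(S))$ over the state $x$ and the distribution $\theta$ of her signals. She regards signals as i.i.d.\ given $(x,\theta)$. Her subjective distribution on $X\times S^T$ is therefore
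\begin{equation}\label{eq:Q}
\QQ(D\times E)=\int \one\{x\in D\}\,\theta^{T}(E)\,\Pi(dx,d\theta),
\end{equation}
where $\theta^T$ is the product measure. As in \citet{molavi}, a measure $P$ is \emph{uniformly absolutely continuous} with respect to $Q$ if $P\le cQ$ for some constant $c$.

\begin{definition}\label{def:bayes}
A panel $(\mu_0,F)$ is \emph{consistent with Bayesian learning} if there are $S$, $\PP$, and $\Pi$ such that
\begin{itemize}
\item[(a)] the $X$-marginal of $\QQ$ is $\mu_0$;
\item[(b)] $\PP^T$ is uniformly absolutely continuous with respect to the $S^T$-marginal of $\QQ$;
\item[(c)] the regular conditional probabilities $\nu_t=\QQ(x\in\cdot\mid s_1,\dots,s_t)$, $t\in[T]$, have joint distribution $F$ under $\PP^T$.
\end{itemize}
It is \emph{approximately consistent} if there are consistent panels $(\mu_0,F^k)$, on any grids, with $F^k\to F$ weakly.
\end{definition}

Conditions (a)--(c) are Molavi's conditions over $T$ dates, with $\QQ$ required to have the form \eqref{eq:Q}. The next definition makes no reference to Bayes' rule, and treats beliefs as mere labels.

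\begin{definition}
A distribution $F\in\Delta(M)$ is \emph{symmetrically generated} if it is the distribution of
\[
\big(\varphi_1(s_1),\ \varphi_2(s_1,s_2),\ \dots,\ \varphi_T(s_1,\dots,s_T)\big)
\]
for some i.i.d.\ $s_1,\dots,s_T$ in a standard Borel space and some measurable $M_t$-valued functions $\varphi_t$, each invariant under permutations of its arguments.
\end{definition}

Let $\Sigma(M)$ be the set of such distributions and $\overline\Sigma(M)$ its closure in $\Delta(M)$. The $s_t$ can always be taken uniform on $[0,1]$, since every distribution on a standard Borel space is an image of the uniform distribution.

\section{The Empirical Content of Bayesian Learning}

\subsection{The Characterization}

\begin{theorem}\label{thm:char}
A panel $(\mu_0,F)$ is consistent with Bayesian learning if and only if
\begin{itemize}
\item[(i)] on every path in the support of $F$, and for every $t\in[T]$, $\mu_t$ is uniformly absolutely continuous with respect to $\mu_{t-1}$; and
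\item[(ii)] $F$ is symmetrically generated.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of the ``if'' direction]
Let $\varphi_1,\dots,\varphi_T$ generate $F$ from uniform signals, and put $\varphi_0=\mu_0$. Let $S=[0,1]\cup\{\ominus\}$, and let $\PP$ be uniform on $[0,1]$. Since $F$ has finite support, one constant $c$ works throughout (i). Put $\varepsilon=1/(2c)$ and $\rho_t=\varepsilon^t\varphi_t$. Then, as measures on $X$,
\begin{equation}\label{eq:half}
\rho_t(s_1,\dots,s_t)\le\tfrac12\,\rho_{t-1}(s_1,\dots,s_{t-1})\quad\text{almost everywhere.}
\end{equation}
For $0\le k\le T$ and $u\in[0,1]^k$, define a signed measure on $X$ by\footnote{This is the formula that recovers the Janossy densities of a point process from its factorial moment densities; see \citet[Chapter 5]{dvj}.}
\[
\lambda_k(u)=\sum_{m=0}^{T-k}\frac{(-1)^m}{m!}\int_{[0,1]^m}\rho_{k+m}(u,v)\,dv .
\]
It is symmetric in $u$. By \eqref{eq:half}, $\lambda_k(u)\ge(1-\sum_{m\ge1}2^{-m}/m!)\rho_k(u)\ge0$ for almost every $u$. Define
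\[
\theta_u=\frac1T\sum_{j=1}^k\delta_{u_j}+\Big(1-\frac kT\Big)\delta_\ominus,
\qquad
\Pi=\sum_{k=0}^T\frac1{k!}\int_{[0,1]^k}\lambda_k(u)\otimes\delta_{\theta_u}\,du .
\]
Then $\Pi$ is a finite nonnegative measure. Let $\QQ$ be given by \eqref{eq:Q}.

Fix $0\le t\le T$ and a measurable set $E\subseteq[0,1]^t$ of tuples with distinct entries. For $u\in[0,1]^k$, the probability $\theta_u^t(E)$ is $T^{-t}$ times the number of injections $\iota:[t]\to[k]$ with $(u_{\iota(1)},\dots,u_{\iota(t)})\in E$. There are $k!/(k-t)!$ injections when $k\ge t$, and $\lambda_k$ is symmetric. Hence
\[
\QQ\big(x\in D,\ (s_1,\dots,s_t)\in E\big)
=T^{-t}\int_E\sum_{a=0}^{T-t}\frac1{a!}\int_{[0,1]^a}\lambda_{t+a}(s,v)(D)\,dv\,ds .
\]
Substitute the definition of $\lambda_{t+a}$. The integral of $\rho_{t+l}$ appears with coefficient $\sum_{a+m=l}(-1)^m/(a!\,m!)$, which is one if $l=0$ and zero otherwise. Therefore
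\begin{equation}\label{eq:density}
\QQ\big(x\in D,\ (s_1,\dots,s_t)\in E\big)=(\varepsilon/T)^t\int_E\varphi_t(s)(D)\,ds .
\end{equation}
For $t=0$, this shows that $\Pi$ is a probability measure and that (a) holds. Under $\PP^T$, signals are almost surely distinct points of $[0,1]$, so the case $t=T$ gives (b). Finally, \eqref{eq:density} shows that $\nu_t=\varphi_t$ almost everywhere on such histories, which gives (c).
\end{proof}

\begin{proof}[Proof of the ``only if'' direction]
Suppose $(\mu_{t-1},\mu_t)=(\alpha,\beta)$ has positive probability under $F$. Let $E=\{\nu_{t-1}=\alpha\}$ and $E'=E\cap\{\nu_t=\beta\}$, where $\nu_0=\mu_0$. By (b), $\QQ(E')>0$. For every measurable $D$,
\[
\QQ(E')\beta(D)=\QQ(\{x\in D\}\cap E')\le\QQ(\{x\in D\}\cap E)=\QQ(E)\alpha(D),
\]
which proves (i).

The distribution $\QQ$ is invariant under permutations of the signals, and regular conditional probabilities are almost surely unique. So $\nu_t$ is $\QQ$-almost surely unchanged by permuting its arguments, and by (b) the same holds $\PP^T$-almost surely. Fix a Borel linear order on $S$. Let $\varphi_t$ be $\nu_t$ evaluated at the sorted arguments, with values outside $M_t$ replaced by a fixed element of $M_t$. Then $\varphi_t$ is symmetric and equals $\nu_t$ almost surely under $\PP^T$, which proves (ii).
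\end{proof}

When $T=1$, condition (ii) is vacuous, and (i) is Molavi's condition for a finitely supported distribution of posteriors.

\begin{corollary}\label{cor:full}
Suppose $X$ is finite, and $\mu_0$ and all beliefs in the grid have full support. Then $(\mu_0,F)$ is consistent if and only if $F\in\Sigma(M)$, and approximately consistent if and only if $F\in\overline\Sigma(M)$.
\end{corollary}

\begin{proof}
Condition (i) is automatic, so only the last ``only if'' needs an argument. Let consistent $F^k$ converge to $F$, and round each date-$t$ belief to a nearest point of $M_t$. Rounding preserves symmetric generation and is constant near each point of $M_t$. The rounded distributions thus lie in $\Sigma(M)$ and converge to $F$.
\end{proof}

\subsection{Special Cases}

With two revisions the latent signals can be eliminated. Let $F_1$ be the distribution of $\mu_1$.

\begin{theorem}\label{thm:two}
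Suppose $T=2$ and condition (i) holds. The following are equivalent:
\begin{itemize}
\item[A.] The panel is consistent with Bayesian learning.
\item[B.] There are distributions $g(\cdot\mid a,b)=g(\cdot\mid b,a)\in\Delta(M_2)$, for $a,b\in M_1$, such that $F(a,y)=\sum_bF_1(a)F_1(b)\,g(y\mid a,b)$ for all $(a,y)\in M$.
\item[C.] For every $u:M\to\mathbb R$, with $\mu_1'$ an independent copy of $\mu_1$,
\[
\EE\,u(\mu_1,\mu_2)\le\EE\max_{y\in M_2}\frac{u(\mu_1,y)+u(\mu_1',y)}2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:char}, A says that $F$ is symmetrically generated. If it is, B holds with $g(\cdot\mid a,b)$ the distribution of $\varphi_2(s_1,s_2)$ given $\varphi_1(s_1)=a$ and $\varphi_1(s_2)=b$, chosen symmetrically on null events.

Given B, let $s_t=(a_t,\xi_t)$, with $a_t\sim F_1$ and $\xi_t$ an independent uniform variable. Let $\varphi_1(s_1)=a_1$. The fractional part of $\xi_1+\xi_2$ is uniform and independent of $(a_1,a_2)$. Let $\varphi_2$ use it to draw from $g(\cdot\mid a_1,a_2)$. This generates $F$ symmetrically.

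For fixed $F_1$, the distributions described in B form a compact convex set. By the symmetry of $g$, the expectation of $u$ under such a distribution is
\[
\sum_{a,b,y}F_1(a)F_1(b)\,g(y\mid a,b)\,\frac{u(a,y)+u(b,y)}2 .
\]
Its maximum over $g$ is the right side of C. The separating hyperplane theorem gives the equivalence of B and C.
\end{proof}

Condition C limits what the second belief can reveal about the first. A Bayesian learner's belief does not record which signal came first. It can therefore be no more informative about $\mu_1$ than the unordered pair $\{\mu_1,\mu_1'\}$. The duality is of the kind used by \citet{border} for reduced forms of symmetric auctions.

Some simple necessary conditions hold at every horizon. The second one below is a known inequality for symmetric statistics \citep[see][]{dks}.

\begin{corollary}\label{cor:tests}
In a consistent panel, for all $1\le r<t\le T$, all sets of beliefs $D,E$, and all real functions $f,g$ for which the correlation is defined,
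\begin{align}
F(\mu_t\in E)&\le F(\mu_1\in D)^t+t\,F(\mu_t\in E,\ \mu_1\notin D),\label{eq:power}\\
\operatorname{Corr}\big(f(\mu_r),g(\mu_t)\big)&\le\sqrt{r/t}.\label{eq:corr}
\end{align}
\end{corollary}

\begin{proof}
If $\varphi_t\in E$, then either $\varphi_1(s_j)\in D$ for all $j\le t$, or $\varphi_1(s_j)\notin D$ for some $j\le t$. Symmetry and a union bound give \eqref{eq:power}. In the Hoeffding decomposition of $g(\varphi_t)$, all components of order $k$ have the same variance $\sigma_k^2$. So $g(\varphi_t)$ has variance $\sum_{k\ge1}\binom tk\sigma_k^2$, and its conditional expectation given $s_1,\dots,s_r$ has variance $\sum_{k\ge1}\binom rk\sigma_k^2$. Since $\binom rk\le\frac rt\binom tk$, the Cauchy--Schwarz inequality gives \eqref{eq:corr}.
\end{proof}

\begin{example}
In the model of \citet{rabin}, the state is $H$ or $L$ and the prior is uniform. Signals are binary and informative, and favor $H$ with true probability $\alpha\in(0,1)$. An agent reads her first signal correctly. If the second conflicts with the first, she misreads it as confirming with probability $\gamma>0$.

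Let $D$ and $E$ consist of the beliefs most favorable to $H$ at dates one and two. An agent reaches $E$ only through $D$, so \eqref{eq:power} requires $F(\mu_2\in E)\le\alpha^2$. The actual share is $\alpha^2+\alpha(1-\alpha)\gamma$. Each revision taken alone passes Molavi's test, because all beliefs have full support. Yet no signal space, true distribution, and conditionally i.i.d.\ subjective model can explain the two revisions together.
\end{example}

\section{The Limits of Testing}

\subsection{The Main Result}

A subset of a Euclidean space is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by real polynomial inequalities. By the Tarski--Seidenberg theorem, quantifying over finitely many auxiliary real variables does not enlarge this class. Condition B of Theorem~\ref{thm:two} is a description of this kind.

\begin{theorem}\label{thm:main}
Let $X$ have two elements, let $\mu_0$ be uniform, and let $T\ge4$. There is a finite grid $M$ of rational, full-support beliefs such that
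\begin{itemize}
\item[(a)] no algorithm decides, given a rational $F\in\Delta(M)$, whether $(\mu_0,F)$ is consistent with Bayesian learning;
\item[(b)] the set of $F\in\Delta(M)$ for which it is consistent is not semialgebraic.
\end{itemize}
Both statements also hold for approximate consistency.
\end{theorem}

It suffices to treat $T=4$, since later beliefs can be held constant. I construct panels $F_n$ that are consistent exactly when a certain infinite graph can be colored.

For $n\ge2$, the \emph{mark} of $i\in\NN$ is ``first'' if $i=1$, ``input'' if $i=n$, and ``plain'' otherwise. The next lemma is a version of the known undecidability of coloring periodic graphs \citep{burr}. The appendix proves it in the form needed here.

\begin{lemma}\label{lem:graph}
There are an integer $q\ge2$, a nonempty finite set $V$ of tags, and graphs $G_n$, $n\ge2$, on $\NN\times\NN\times V$ with the following properties.
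\begin{itemize}
\item[1.] The set of $n$ for which $G_n$ has a proper $q$-coloring is undecidable.
\item[2.] If $(i,j,v)$ and $(i',j',v')$ are adjacent, then $v\ne v'$ and $|i-i'|+|j-j'|\le1$.
\item[3.] Adjacency is determined by $v$, $v'$, $i'-i$, $j'-j$, and the marks of $i,i',j,j'$, through a rule that does not depend on $n$.
\end{itemize}
\end{lemma}

\subsection{The Panels}

\paragraph{Reference signals.} Let $K=\{1,2\}\times(V\cup\{\circ\})$, where $\circ$ is a blank tag, and let $p=1/(|K|+1)$. Note that $|K|\ge4$. A reference signal has a \emph{class}, drawn uniformly from $K\cup\{*\}$. A signal with class in $K$ also has a \emph{position}, equal to $i\in\NN$ with probability $2^{-i}$. A signal of class $*$ is a \emph{key}, and carries a uniformly random permutation of $[q]$.

A signal of class $(1,v)$ at position $i$ and a signal of class $(2,v')$ at position $j$ together \emph{name} the vertex $(i,j,w)$ if $\{v,v'\}\setminus\{\circ\}=\{w\}$. No other pairs name vertices.

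\paragraph{Patterns.} The \emph{pattern} of a list of at most four signals has one entry for each signal. It records, up to reordering of the entries,
\begin{itemize}
\item the class of each signal and the mark of each position;
\item for any two signals with different classes in $K$, at positions $i$ and $i'$, the \emph{difference} from the first to the second, defined as $i'-i$ truncated to $\{-2,\dots,2\}$.
\end{itemize}
It records neither the positions themselves nor the permutation carried by a key.

\paragraph{Labels.} A \emph{label} is a pattern, with colors from $[q]$ attached in two cases.
\begin{itemize}
\item The list consists of a key and a pair that names a vertex. One color is attached to the pair.
\item The list consists of four signals of distinct classes, one of them a key. Two pairs in it name vertices, and these vertices are equal or adjacent in $G_n$. A color is attached to each pair. The colors are equal if the vertices are equal, and distinct if the vertices are adjacent.
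\end{itemize}
Two naming pairs among three signals share a signal, and the pattern records the difference between the other two when their classes differ. By Lemma~\ref{lem:graph}, the pattern therefore determines whether the vertices are equal, adjacent, or neither, through a rule independent of $n$.

Let $M_t$ be the finite set of labels of lists of length $t$ that occur for some $n$. Identify its elements with distinct rational full-support beliefs. This defines the grid.

\paragraph{The distribution $F_n$.} Draw four independent reference signals, and form the patterns of the first one, two, three, and four. If the fourth pattern calls for colors, draw them uniformly from the permitted pairs of colors. If the third pattern calls for a color, copy it from the same pair of signals in the fourth label when that label has colors, and otherwise draw it uniformly. Let $F_n\in\Delta(M)$ be the distribution of the four labels.

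This definition does not require $G_n$ to be colorable. The appendix proves the following by summing geometric series.

\begin{lemma}\label{lem:poly}
There is a vector $\Phi$ of polynomials with rational coefficients such that $F_n=\Phi(2^{-n})$ for all sufficiently large $n$.
\end{lemma}

\subsection{Proof of the Main Result}

\begin{proposition}\label{prop:key}
If $G_n$ is $q$-colorable, then $F_n\in\Sigma(M)$. If $F_n\in\overline\Sigma(M)$, then $G_n$ is $q$-colorable.
\end{proposition}

\begin{proof}[Proof of the first statement]
Let $\chi$ be a proper coloring, and use the reference signals. Whenever a label calls for a color on a pair naming the vertex $\omega$, attach $\pi(\chi(\omega))$, where $\pi$ is the permutation of the list's unique key. This rule ignores the order of the signals. A uniform permutation maps any color to a uniform color, and any two distinct colors to a uniform pair of distinct colors. So the rule generates $F_n$.
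\end{proof}

The second statement is harder, because a rationalization may use any signal space, and its labels need not describe its signals truthfully. Steps 1 and 2 show that enough of the labels must be truthful. Steps 3 and 4 find a copy of $\NN$ among the signals. Step 5 reads off a coloring.

\begin{proof}[Proof of the second statement]
Take symmetric rules whose distributions converge to $F_n$. Apply each rule to an infinite i.i.d.\ sequence of its own signals. This gives a random array $(Y_I)$, indexed by the sets $I\subset\NN$ with $1\le|I|\le4$, in which $Y_I\in M_{|I|}$ is the label assigned to the signals with indices in $I$. The space of arrays is compact and metrizable, so a subsequence of these arrays converges in distribution. The limit array inherits three properties:
\begin{itemize}
\item[(E)] its distribution is invariant under finite permutations of the indices;
\item[(I)] its subarrays on disjoint finite sets of indices are independent;
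\item[(C)] $(Y_{[1]},\dots,Y_{[4]})$ has distribution $F_n$.
\end{itemize}
Let $Z_I$ be the pattern of $Y_I$, and let $\kappa(a)$ be the class shown by $Z_{\{a\}}$. If $\kappa(a)\in K$, the mark of the index $a$ is the mark shown by $Z_{\{a\}}$.

Call an array of patterns \emph{admissible} if it satisfies (E) and (I), and $(Z_{[1]},\dots,Z_{[4]})$ is distributed as under $F_n$. The array just obtained is admissible. So is the \emph{reference array}, formed by the true patterns of an infinite sequence of reference signals. Steps 1--4 apply to every admissible array. Call an expectation \emph{identified} if it is the same in all admissible arrays. An identified expectation can be computed in the reference array.

By (E), every nested pair of index sets has the same distribution of patterns as a pair of initial segments. There are countably many such pairs. Hence, almost surely:
\begin{itemize}
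\item[(S)] each $Z_I$ is the pattern of some list of reference signals, and for $J\subset I$ the pattern $Z_J$ is obtained from $Z_I$ by deleting entries.
\end{itemize}

\medskip\noindent\emph{Step 1: Patterns report classes truthfully.} Fix $t\le4$ and a class $A$. Let $N$ be the number of $a\in[t]$ with $\kappa(a)=A$, and let $N'$ be the number of entries of class $A$ in $Z_{[t]}$. By (E) and (I), $N$ is binomial with parameters $t$ and $p$, so $\EE N^2$ is identified. So are $\EE N'^2$ and, by (E),
\[
\EE[NN']=t\,\EE[\one\{\kappa(1)=A\}N'].
\]
Thus $\EE(N-N')^2$ is identified. It is zero in the reference array. Almost surely, therefore, every $Z_I$ shows exactly the classes $\kappa(a)$, $a\in I$, with multiplicity.

If $a$ and $b$ have different classes in $K$, I can now define $d(a,b)$ as the difference shown by $Z_{\{a,b\}}$ from the entry of class $\kappa(a)$ to the entry of class $\kappa(b)$. If the indices in $I$ have distinct classes, each entry of $Z_I$ is singled out by its class. So (S) gives, almost surely:
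\begin{itemize}
\item[(R)] if the indices in $I$ have distinct classes, then $Z_I$ shows their marks and their differences $d(a,b)$. In particular, some assignment of positions in $\NN$ to the non-key indices in $I$ reproduces these marks and differences.
\end{itemize}

\medskip\noindent\emph{Step 2: Truthfulness with a repeated class.} Fix distinct $A,B,C\in K$, and let
\[
\mathcal E=\{\kappa(1)=\kappa(2)=A,\ \kappa(3)=B,\ \kappa(4)=C\}.
\]
On $\mathcal E$, put $\tau_a=(d(3,a),d(4,a))$ for $a=1,2$. The pattern $Z_{[4]}$ has two entries of class $A$. Each has a pair of differences, from the $B$ entry and from the $C$ entry. Call these pairs $\sigma$ and $\sigma'$, in either order. Applying (S) and (R) to $\{a,3,4\}$ gives
\begin{equation}\label{eq:member}
\tau_1,\tau_2\in\{\sigma,\sigma'\}.
\end{equation}
This leaves open the possibility that $\tau_1=\tau_2$ although $\sigma\ne\sigma'$. I claim that, almost surely,
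\begin{equation}\label{eq:truth}
(\tau_1,\tau_2)\text{ is a reordering of }(\sigma,\sigma')\quad\text{on }\mathcal E\cap\{d(3,4)=0\}.
\end{equation}

For an integer $k$, define the symmetric function
\[
D_k\big((e,f),(e',f')\big)=\big(\one\{e\le k\}-\one\{e'\le k\}\big)\big(\one\{f\le k\}-\one\{f'\le k\}\big).
\]
By (S), $\sigma$ and $\sigma'$ come from actual positions. Both coordinates are nondecreasing in the position of the $A$ entry, so $D_k(\sigma,\sigma')\ge0$. By \eqref{eq:member}, $D_k(\tau_1,\tau_2)$ equals either $D_k(\sigma,\sigma')$ or zero. Hence
\begin{equation}\label{eq:oneside}
D_k(\tau_1,\tau_2)\le D_k(\sigma,\sigma')\quad\text{on }\mathcal E.
\end{equation}

Both sides of \eqref{eq:oneside} have identified expectations on $\mathcal E$. For the right side, Step 1 and (E) give
\[
\EE[\one_{\mathcal E}D_k(\sigma,\sigma')]=\tfrac1{12}\,\EE\big[\one\{Z_{[4]}\text{ has classes }A,A,B,C\}\,D_k(\sigma,\sigma')\big],
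\]
which depends only on the distribution of $Z_{[4]}$. The expectation of the left side is a signed sum of the four probabilities
\[
\Pr\big(\mathcal E,\ d(3,a)\le k,\ d(4,a')\le k\big),\qquad a,a'\in\{1,2\}.
\]
If $a=a'$, the event is the intersection of an event about $\{a,3,4\}$ and an event about the remaining index. If $a\ne a'$, it is the intersection of events about $\{a,3\}$ and $\{a',4\}$. In either case the probability factors, by (I). Each factor prescribes \emph{distinct} classes for some $t\le3$ indices and restricts their differences. By Step 1, (R), and (E), it equals $1/t!$ times the probability that $Z_{[t]}$ lies in the corresponding set of patterns. So it is identified.

In the reference array, \eqref{eq:oneside} is an equality. It is therefore an almost sure equality in every admissible array.

Now suppose $d(3,4)=0$. By (S), the $B$ and $C$ entries of $Z_{[4]}$ have the same position, so $\sigma=(e,e)$ and $\sigma'=(e',e')$ for some $e,e'$. If $e=e'$, then \eqref{eq:truth} follows from \eqref{eq:member}. Otherwise take $k=\min\{e,e'\}$. Then $D_k(\tau_1,\tau_2)=D_k(\sigma,\sigma')=1$, so $\tau_1\ne\tau_2$, and \eqref{eq:truth} again follows from \eqref{eq:member}.

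\medskip\noindent\emph{Step 3: Frequencies halve from one position to the next.} For $A\in K$ and an index $b$ with class in $K\setminus\{A\}$, let
\[
w^A_e(b)=\lim_{L\to\infty}\frac1L\,\#\{a\le L:\kappa(a)=A,\ d(b,a)=e\}.
\]
These limits exist almost surely, by the strong law for exchangeable sequences. Fix distinct $A,B,C\in K$, and let $h(e)=\one\{e=0\}-2\cdot\one\{e=1\}$. For $a\notin\{3,4\}$, let $\xi_a=h(d(3,a))$ if
\[
\kappa(a)=A,\quad\kappa(3)=B,\quad\kappa(4)=C,\quad d(3,4)=0,
\]
and let $\xi_a=0$ otherwise. By \eqref{eq:truth}, $\xi_1\xi_2$ equals $\one_{\mathcal E}$ times a function of $Z_{[4]}$. So $\EE[\xi_1\xi_2]$ is identified, as in Step 2.

In the reference array, $\xi_1$ and $\xi_2$ are independent given signals 3 and 4. Their conditional means vanish, because $2^{-i}-2\cdot2^{-(i+1)}=0$ for every position $i$. Thus $\EE[\xi_1\xi_2]=0$ in every admissible array. By (E), the bounded variables $\xi_a$ are pairwise orthogonal, so their averages tend to zero in $L^2$. Using (E) once more, almost surely,
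\begin{equation}\label{eq:halve}
w_1^A(b)=\tfrac12\,w_0^A(b)\quad\text{whenever $d(b,c)=0$ and $A,\kappa(b),\kappa(c)\in K$ are distinct.}
\end{equation}

\medskip\noindent\emph{Step 4: A copy of $\NN$.} By (I) and the strong law, each class almost surely has frequency $p$. The indices of a given class in $K$ marked first have frequency $p/2$, and those marked input have frequency $p2^{-n}$. Fix a realization in which these and all earlier almost sure statements hold.

I construct indices $b_i^A$ of class $A$, for $A\in K$ and $i\in\NN$, such that for all distinct $A,B\in K$,
\begin{equation}\label{eq:ladder}
d(b_i^A,b_i^B)=0,\qquad w_0^B(b_i^A)=p2^{-i},\qquad d(b_i^A,b_{i+1}^B)=1.
\end{equation}
Let $b_1^A$ be any index of class $A$ marked first. By (R), an index $a$ of class $B$ has $d(b_1^A,a)=0$ exactly when it is marked first. This gives the first two equations for $i=1$.

Suppose those two equations hold at level $i$. By \eqref{eq:halve}, $w_1^A(b_i^B)=p2^{-i-1}>0$ for all distinct $A,B$. For each $A$, choose one $B\ne A$ and an index $b_{i+1}^A$ of class $A$ with $d(b_i^B,b_{i+1}^A)=1$. Applying (R) to $\{b_i^B,b_i^C,b_{i+1}^A\}$ gives $d(b_i^C,b_{i+1}^A)=1$ for every other $C\ne A$. This is the third equation.

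Next take any distinct $A,B,C\in K$ and any index $a$ of class $B$. Applying (R) to $\{b_i^C,b_{i+1}^A,a\}$ shows that
\[
d(b_{i+1}^A,a)=0\iff d(b_i^C,a)=1.
\]
Setting $a=b_{i+1}^B$ gives the first equation at level $i+1$. Taking frequencies gives the second. This completes the construction.

I now show that $b_i^A$ has the same mark as the integer $i$. Fix distinct $A,B,C\in K$, and let $J_i$ be the set of indices $a$ of class $B$ with $d(b_i^A,a)=0$. It has frequency $p2^{-i}$. If $b_i^A$ is marked first or input, then by (R), $J_i$ consists of all indices of class $B$ with that mark. Comparing frequencies gives $i=1$ or $i=n$, respectively. It remains to show that some $b_i^A$ is marked input.

If $a$ has class $B$ and $d(b_i^A,a)\le0$, then (R) gives first $d(b_i^C,a)\le0$ and then $d(b_{i+1}^A,a)<0$. So the sets $J_i$ are disjoint. Their frequencies sum to $p$, the frequency of class $B$. The indices of class $B$ marked input have positive frequency, so one of them lies in some $J_i$. By (R), that $b_i^A$ is marked input.

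\medskip\noindent\emph{Step 5: The coloring.} Return to the labels $Y_I$. By (C) and (E), the following also holds almost surely, and I take the fixed realization to satisfy it. If $J\subset I$, $|J|=3$, $|I|=4$, and both labels have colors, then the color in $Y_J$ is the color that $Y_I$ attaches to the pair with the same classes.

Fix one index $z$ of class $*$. When $\{v,v'\}\setminus\{\circ\}$ is a singleton, let $\chi(i,j;v,v')$ be the color in the label of $\{z,b_i^{(1,v)},b_j^{(2,v')}\}$. For $v\in V$, each of the sets
\[
\{z,\ b_i^{(1,v)},\ b_i^{(1,\circ)},\ b_j^{(2,v)}\},\qquad
\{z,\ b_i^{(1,v)},\ b_j^{(2,v)},\ b_j^{(2,\circ)}\}
\]
has distinct classes. By (R) and \eqref{eq:ladder}, its pattern shows two pairs naming equal vertices. Hence
\[
\chi(i,j;\circ,v)=\chi(i,j;v,v)=\chi(i,j;v,\circ).
\]
Give the vertex $(i,j,v)$ this color.

Suppose $(i,j,v)$ and $(i',j,v')$ are adjacent in $G_n$. Then $v\ne v'$ and $|i-i'|\le1$. The set
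\[
\{z,\ b_i^{(1,v)},\ b_{i'}^{(1,v')},\ b_j^{(2,\circ)}\}
\]
has distinct classes. By (R) and Step 4, its pattern shows the tags $v,v'$, the difference $i'-i$, and the marks of $i,i',j$. It therefore shows two pairs naming adjacent vertices, and $\chi(i,j;v,\circ)\ne\chi(i',j;v',\circ)$. For an edge between $(i,j,v)$ and $(i,j',v')$, use the set $\{z,b_i^{(1,\circ)},b_j^{(2,v)},b_{j'}^{(2,v')}\}$ in the same way. Every edge is of one of these two kinds, so the coloring is proper.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal C$ be $\Sigma(M)$ or $\overline\Sigma(M)$. By Corollary~\ref{cor:full}, these are the sets in the theorem. By Proposition~\ref{prop:key} and Lemma~\ref{lem:poly}, for all large $n$,
\[
\Phi(2^{-n})\in\mathcal C\iff G_n\text{ is $q$-colorable}.
\]
An algorithm for membership in $\mathcal C$ would thus contradict Lemma~\ref{lem:graph}. This proves (a).

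If $\mathcal C$ were semialgebraic, then $\{\zeta\in\mathbb R:\Phi(\zeta)\in\mathcal C\}$ would be a finite union of points and intervals. Colorability of $G_n$ would then be constant for large $n$, and hence decidable. This proves (b).
\end{proof}

A simpler version of the construction applies with three revisions.

\begin{proposition}
With two states, a uniform prior, and $T=3$, deciding whether a rational panel is consistent, or approximately consistent, is NP-hard when the grid is part of the input.
\end{proposition}

\begin{proof}
Given a finite graph, let the classes be its vertices and $*$, all equally likely. A key carries a uniform permutation of three colors, and a pattern is a multiset of classes. Attach a color to $v$ in the pattern $\{*,v\}$. Attach distinct colors to $v$ and $v'$ in the pattern $\{*,v,v'\}$ when $vv'$ is an edge. Draw colors uniformly, and consistently across dates, as in the definition of $F_n$. The resulting panel can be written down in polynomial time.

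A proper 3-coloring generates this panel symmetrically, as before. Conversely, if the panel lies in $\overline\Sigma(M)$, the limit array exists and Step 1 applies. Fix a key index $z$ and an index $b^v$ of each class $v$. As in Step 5, the colors in the labels of the sets $\{z,b^v\}$ form a proper 3-coloring.
\end{proof}

\section{Discussion}

This section examines which assumptions drive the results.

\subsection{Assumptions}

The testable restrictions rely on identical agents who receive one i.i.d.\ signal per date. A rejection is a rejection of this joint hypothesis. Some limit on heterogeneity is unavoidable. A single deterministic path is symmetrically generated, so every panel satisfying (i) is a mixture of consistent panels. Bounded heterogeneity does leave restrictions. With $L$ unobserved types, apply \eqref{eq:corr} within each type and then use the Cauchy--Schwarz inequality. This shows that \eqref{eq:corr} holds in the pooled panel whenever $f(\mu_r)$ has mean zero within each type, and such $f$ form a subspace of codimension at most $L$.

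The sufficiency half of Theorem~\ref{thm:char} relies on agents being uncertain about more than the elicited state. If $\theta$ were a known function of a finite state, log odds would follow a random walk as long as beliefs had full support. The theorems here concern an analyst who cannot be sure that he has asked about everything the agents are learning.

Finite support is not essential to the characterization. Suppose $X$ is finite and (b) is weakened to ordinary absolute continuity. Then Theorem~\ref{thm:char} holds for arbitrary $F$, with $\Delta(X)$-valued $\varphi_t$ and with (i) replaced by $\supp\mu_t\subseteq\supp\mu_{t-1}$ almost surely. Necessity of (ii) is proved as before, and a state with zero conditional probability almost surely keeps it. For sufficiency, replace the weight $\varepsilon^t$ by $2^{-t}\prod_{I\subsetneq[t]}m(s_I)$, where $m(s_I)$ is the smallest positive entry of $\varphi_{|I|}(s_I)$. This weight is positive and symmetric and yields \eqref{eq:half}. The rest of the construction is unchanged, with the weight inside the integral in \eqref{eq:density}.

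\subsection{Alternative Notions of Bayesian Learning}

The model built for Theorem~\ref{thm:char} is misspecified, and has a signal that never occurs. One might hope that excluding such models would give a simpler theory. Call a model \emph{regular} if $S$ is finite, $\Pi$ has finite support, every $\theta$ in that support gives positive probability to every signal, and $\Pi(\theta=\PP)>0$. A regular model is correctly specified, in the sense that the prior gives positive weight to the true signal distribution.

\begin{proposition}
If $X$ is finite, a panel is approximately consistent if and only if it is a weak limit of panels with the same prior generated by regular models.
\end{proposition}

\begin{proof}
Regular models generate consistent panels, so it suffices to approximate a consistent panel. Take increasing finite partitions that generate the Borel sets of $S$, and let agents observe only the cell of each signal. By martingale convergence, their posteriors converge to the original ones $\QQ$-almost surely, and hence $\PP^T$-almost surely. So assume $S$ is finite.

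Then $\QQ$ lies in the convex hull of the compact set $\{\delta_x\otimes\theta^T\}$, and by Carath\'eodory's theorem $\Pi$ can be taken finitely supported. Mix $\PP$ and each $\theta$ with the uniform distribution, with weight $\eta$ on the latter, and call the new true distribution $\PP_\eta$. Mix the resulting prior with $\mu_0\otimes\delta_{\PP_\eta}$, again with weight $\eta$. This model is regular. As $\eta\to0$, posteriors converge at every history with positive probability under $\PP^T$, by (b). The true probability of all other histories vanishes.
\end{proof}

At a finite horizon, then, misspecification explains nothing that correctly specified models cannot approximate. Theorem~\ref{thm:main} applies equally to the closure of the regular panels.

One can also ask for less than a decision procedure. Label each nonempty $I\subseteq[N]$ with $|I|\le T$ by an element of $M_{|I|}$. The \emph{path distribution} of this labeling is the distribution of the labels of $\{a_1\},\{a_1,a_2\},\dots,\{a_1,\dots,a_T\}$, where the $a_t$ are drawn uniformly without replacement.

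\begin{proposition}
A distribution $F$ lies in $\overline\Sigma(M)$ if and only if, for every $N\ge T$, some labeling of the subsets of $[N]$ has a path distribution within $T\sqrt{|M|/N}$ of $F$ in the $\ell^1$ norm.
\end{proposition}

\begin{proof}
If $F\in\Sigma(M)$, draw $N$ signals and label their subsets by the generating rule. The resulting path distribution $\hat F$ has mean $F$. Two independently drawn $T$-tuples of indices overlap with probability at most $T^2/N$, so $\operatorname{Var}\hat F(y)\le T^2F(y)/N$ for each $y\in M$. Hence $\EE\|\hat F-F\|_1\le T\sqrt{|M|/N}$, and some labeling meets the bound. There are finitely many labelings, so the conclusion extends to $\overline\Sigma(M)$.

Conversely, a labeling defines a symmetric rule for uniform signals on $[N]$, with a fixed label whenever signals repeat. Its distribution is within $T^2/N$ of the path distribution. Let $N\to\infty$.
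\end{proof}

In the setting of Corollary~\ref{cor:full}, every rational panel that is not approximately consistent is therefore refuted by a finite computation. Theorem~\ref{thm:main} implies that, with four or more revisions, no computable function of the data bounds the value of $N$ that the analyst must reach.

\appendix
\section*{Technical Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Fix a deterministic Turing machine with tape cells indexed by $\NN$, whose head never leaves the tape. On input $n\ge2$, it starts at cell 1, on a tape that is blank except for one symbol in cell $n$. Choose the machine so that the set of inputs on which it halts is undecidable.

The \emph{content} of a cell is its tape symbol, together with the machine's state if the head is there. Give a fictitious cell 0 the content $\#$. The next content of a cell is a function $f$ of the triple of contents of its left neighbor, itself, and its right neighbor. Extend $f$ arbitrarily to all triples. Let $\mathcal T$ be the finite set of triples that contain no halting state. By induction on $j$, the machine runs forever on $n$ if and only if there is a map $\psi:\NN^2\to\mathcal T$ such that, for all $i,j$:
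\begin{itemize}
\item the last two entries of $\psi(i,j)$ are the first two entries of $\psi(i+1,j)$;
\item the middle entry of $\psi(i,j+1)$ is $f(\psi(i,j))$;
\item the left entry of $\psi(1,j)$ is $\#$;
\item the middle entry of $\psi(i,1)$ is the initial content of cell $i$.
\end{itemize}
These conditions amount to a list of \emph{prohibitions} $(\tau,\tau',\delta)$ at each site $c\in\NN^2$, with $\delta\in\{(0,0),(1,0),(0,1)\}$. Such a prohibition forbids $\psi(c)=\tau$ and $\psi(c+\delta)=\tau'$ from holding together. The list at $c$ depends only on the marks of the coordinates of $c$. Add to every list the redundant prohibitions $(\tau,\tau',(0,0))$ with $\tau\ne\tau'$.

The colors are the elements $\tau$ of $\mathcal T$ and the elements $\bar\tau$ of a disjoint copy $\overline{\mathcal T}$, so $q=2|\mathcal T|$. The tags are a \emph{palette} tag for each color, two tags $\ell$ and $\bar\ell$, and a tag for each possible prohibition.

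Join palette vertices with different tags if they lie at the same site or at neighboring sites. Each site then has a clique of size $q$, and a proper $q$-coloring gives a palette tag the same color at every site. After renaming colors, this is the tag's own color. Any other vertex can now be restricted to a chosen set of colors, by joining it to the remaining palette vertices at its site.

Restrict $(c,\ell)$ to $\mathcal T$ and $(c,\bar\ell)$ to $\overline{\mathcal T}$. For each prohibition $(\tau,\tau',\delta)$ listed at $c$, restrict the vertex at $c$ with that tag to $\{\tau,\overline{\tau'}\}$, and join it to $(c,\ell)$ and $(c+\delta,\bar\ell)$. It can be colored unless those two vertices have the colors $\tau$ and $\overline{\tau'}$. Vertices of unlisted prohibitions are isolated.

The added prohibitions force the color of $(c,\bar\ell)$ to be the copy of the color of $(c,\ell)$. So a proper $q$-coloring exists exactly when $\psi$ does. This proves property 1, and properties 2 and 3 hold by construction.
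\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Condition on the classes of the four signals. List their positions together with the numbers $1$ and $n$. Let the \emph{configuration} record the weak ordering of this list, and whether each gap between consecutive distinct values is $1$ or at least $2$. There are finitely many configurations. Given the classes and the configuration, the distribution of labels is rational and independent of $n$. It suffices to show that the probability of each configuration is, for large $n$, a rational polynomial in $2^{-n}$.

The probability of a given tuple of positions is a rational constant times the product, over gaps, of $2^{-kg}$. Here $g$ is the length of the gap and $k$ is the number of signals above it. The gaps above $n$ have $k\ge1$ and vary independently, so summing over them gives a rational constant.

The remaining gaps $g_0,\dots,g_m$ sum to $n-1$ and have weight $\prod_j\beta_j^{g_j}$, where $\beta_j=2^{-k_j}$. Each listed value strictly between $1$ and $n$ is the position of a signal, so $k_0>\dots>k_m\ge0$. The sum of these weights is the coefficient of $\zeta^{n-1}$ in a product with one factor for each $j$. The factor is $\beta_j\zeta$ if the gap is $1$, and $(\beta_j\zeta)^2/(1-\beta_j\zeta)$ if it is at least $2$. The $\beta_j$ are distinct, so all poles are simple. By partial fractions, for large $n$ the coefficient is a rational linear combination of the numbers $\beta_j^n=(2^{-n})^{k_j}$.
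\end{proof}

\end{document}
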